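# Adaptive design of social insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government repeatedly sets an unemployment benefit and a net wage to maximize a weighted sum of public revenue and expected utility. It sees only who works. Utility is separable in consumption and the cost of work. The utility of consumption in each employment state and the distribution of the cost are unknown, nonparametric functions.

We assume that marginal utilities are bounded above and below, that cost densities are bounded above and at least $\kappa$, and that all individuals' utility functions are within $\zeta$ of a common pair. We give an algorithm with regret $(T/\kappa)^{2/3}+\zeta T$, up to logarithmic factors, for any sequence of $T$ such individuals fixed in advance. A stochastic lower bound matches both terms, up to the trivial cap $T$, when $\kappa$ is below a constant and the bounds on marginal utility are not too tight. With a common utility function, optimal insurance can therefore be learned at the same rate in $T$ as a single tax under quasilinear utility.

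For identically distributed, forward-looking individuals who cannot save, the rate $(T/\kappa)^{2/3}$ extends to dynamic programs with any finite number of payments, provided that transitions are known and every state is reached with probability bounded below. It also holds under a government budget constraint.

## 1 Introduction

Suppose that a government insures its citizens against unemployment or disability, without knowing how much they value the insurance. It chooses what people receive when they work and when they do not. It can change these amounts from one person to the next, and it records who works. It has no data on risk attitudes or search effort. Can it find the best program, and how much welfare must it give up along the way?

Cesa-Bianchi, Colomboni and Kasy (2025), henceforth CCK, posed the problem of adaptively maximizing a welfare function that is never observed. They motivate it with the choice of an unemployment benefit, and they prove an optimal regret rate of $T^{2/3}$, up to logarithms, for the choice of a tax. In their model utility is linear in money, so that insurance has no value. This paper solves the adaptive problem in the standard model of social insurance (Baily, 1978; Chetty, 2008).

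**Why is insurance different?** Under quasilinear utility, welfare is a known linear functional of the response curve, and one randomized observation gives an unbiased estimate of it. With risk aversion, the response curve must be integrated against an unknown utility function. That function must itself be recovered from the same binary choices. Welfare is then a nonlinear functional of behavior, and inverse probability weighting no longer suffices.

**A lower bound on stochastic regret.** Let $\kappa$ be a lower bound on the response of employment to incentives, and let $\zeta$ bound the heterogeneity of utility functions. For small $\kappa$, and slope bounds that are not too tight, Theorem 1 shows that regret of order $\min\{T,(T/\kappa)^{2/3}+\zeta T\}$ is unavoidable. Moral hazard is the cost of insurance, but it is also the only source of information about its value. Weak moral hazard therefore makes learning slow. Varying the benefit alone can give linear regret, even when the net wage is held at its optimum.

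**A matching upper bound on adversarial regret.** Theorem 2 attains this rate up to logarithms. It needs separability and bounds on slopes, but no concavity, higher-order smoothness or functional form. Subject to these bounds, the distribution of the cost of work may change in every period, along any path fixed in advance.

Measuring utility to accuracy $\varepsilon$ at $1/\varepsilon$ points before optimizing would take about $\varepsilon^{-3}$ observations and give regret $T^{3/4}$. Our algorithm instead measures utility locally, near policies that it would choose anyway. Fine measurements are numerous, but they need only small policy changes, so that every scale costs about the same.

**Dynamic programs and budget constraints.** Actual programs specify a whole path of benefits and taxes. Theorem 3 covers identically distributed individuals who make a sequence of binary choices and cannot save. If transitions are known and each of $S$ states is reached with probability at least $\rho$, the regret exponent is still $2/3$, with a constant polynomial in $S$ and $1/\rho$. The same bound holds for maximizing utility subject to a revenue requirement.

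**Roadmap.** Section 2 describes the model. Section 3 states the lower bound, the algorithm and the upper bound. Section 4 treats dynamic programs, and Section 5 concludes. All proofs are in Appendix A.

### 1.1 Background and literature

**Optimal social insurance.** The formula of Baily (1978) and Chetty (2006) weighs behavioral responses against the gap in marginal utility between employment states. That gap has been inferred from consumption (Gruber, 1997) and from reservation wages (Shimer and Werning, 2007); Chetty and Finkelstein (2013) give a survey. Closest to us is Chetty (2008), who identifies the gap at a given policy from the responses of job search to two different transfers. We rely on the same source of identification.

Andrews and Miller (2013) show that heterogeneous risk aversion adds a covariance term to the Baily formula. A covariance of a similar kind drives our $\zeta T$ lower bound. The timing of benefits is studied by Shavell and Weiss (1979), Hopenhayn and Nicolini (1997) and Kolsrud et al. (2018). Montiel Olea, Plagborg-Møller and Wolf (2026) analyze a policy decision based on noisy sufficient statistics. We know of no earlier regret bounds for learning optimal insurance from employment outcomes.

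**Measurement of utility.** Using one coordinate of an additive index as a ruler for another is the method of conjoint measurement (Debreu, 1960; Luce and Tukey, 1964; Wakker and Deneffe, 1996). We apply it with one noisy choice per person, and we account for the welfare cost of each question. Our integration rule adapts multilevel Monte Carlo (Giles, 2008).

**Bandits and contracts.** In online contract and incentive design the principal observes its own payoff (Zhu et al., 2023; Dogan, Shen and Aswani, 2023). Our algorithm builds on Exp3 (Auer et al., 2002) and on the tempered version of CCK. Refining a partition only where it is used comes from Lipschitz bandits (Kleinberg, Slivkins and Upfal, 2008; Podimata and Slivkins, 2021). Keeping a sampled action for a long time through a coupling follows Geulen, Vöcking and Winkler (2010).

## 2 Setup

Individuals $i=1,\dots,T$ are served one after another. A policy $x=(b,c)\in[0,1]^2$ pays a benefit $b$ to a person who does not work ($y=0$) and a net wage $c$ to one who does ($y=1$). We call these payment 0 and payment 1. A worker produces one unit of output.

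Individual $i$ gets utility $u_{i0}(b)$ out of work and $u_{i1}(c)-v_i$ in work. The costs $v_i$ are independent, with distribution functions $F_i$. The *incentive* to work is
$$D_i(x)=u_{i1}(c)-u_{i0}(b).$$
The government chooses $x_i$, possibly at random, and observes only $y_i=\mathbf 1(v_i\le D_i(x_i))$. Equivalently, the individual chooses a job-finding probability at a convex cost whose derivative is $F_i^{-1}$.

Let $\Phi_i(z)=\int_0^zF_i$. Expected utility, relative to the policy $(0,0)$, is $u_{i0}(b)+\Phi_i(D_i(x))$. For a weight $\lambda\in(0,1)$, social welfare is
$$U_i(x)=\underbrace{F_i(D_i(x))\,(1-c+b)-b}_{\text{Public revenue}}+\lambda\,\underbrace{\big[u_{i0}(b)+\Phi_i(D_i(x))\big]}_{\text{Private welfare}}.\tag{1}$$

**Assumptions.** Fix $L\ge1$. A pair $(u_0,u_1)$ is *regular* if $u_0(0)=u_1(0)=0$, $u_1(1)=1$, and all difference quotients of both functions lie in $[1/L,L]$. The equalities fix the origin and unit of utility.

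- **(A1)** Each pair $(u_{i0},u_{i1})$ is regular.
- **(A2)** Each $F_i$ is $L$-Lipschitz, and its difference quotients on the range of $D_i$ are at least $\kappa>0$.
- **(A3)** There is a regular pair $(u_0,u_1)$ with $\|u_{iy}-u_y\|_\infty\le\zeta$ for all $i$ and $y$.

The textbook model has $\zeta=0$. Note that (A2) forces $\kappa\le1$. The government knows $\lambda$, $L$, $\kappa$ and $T\ge3$. It knows none of the functions, and it need not know $\zeta$.

### 2.1 Regret

**The adversarial case.** The sequence of types $(u_{i0},u_{i1},F_i)$ is fixed in advance, subject only to (A1)–(A3). Regret is
$$\mathcal R_T=\sup_x E\sum_{i\le T}\big[U_i(x)-U_i(x_i)\big].$$

**The stochastic case.** Types are i.i.d. from a distribution whose support satisfies (A1)–(A3), and the expectation also runs over types. By conditioning on types, adversarial upper bounds imply stochastic ones, and stochastic lower bounds imply adversarial ones.

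### 2.2 Comparison to related learning problems

**Table 1: Regret rates, up to logarithmic factors**

| Problem | Policy dimension | Objective observed | Utility of money | Rate |
|---|---|---|---|---|
| Lipschitz bandit | $k$ | Yes | n/a | $T^{(k+1)/(k+2)}$ |
| Optimal tax (CCK) | 1 | No | Known, linear | $T^{2/3}$ |
| Insurance, $\zeta=0$ | 2 | No | Unknown | $(T/\kappa)^{2/3}$ |
| Dynamic insurance (Section 4) | $2S$ | No | Unknown | $(T/\kappa)^{2/3}$ |

A generic Lipschitz bandit algorithm would guarantee only $T^{3/4}$ in our static problem, even if it could see welfare. Our model does not nest that of CCK, who allow arbitrary deterministic sequences of valuations. Some restriction is needed here, because the bound of Theorem 1 becomes linear as $\kappa\to0$.

## 3 Stochastic and adversarial regret bounds

### 3.1 Lower bound

**Theorem 1 (Lower bound on regret).** *Let $L\ge2/\lambda$. There are $C,\kappa_0>0$, depending only on $\lambda$, such that the following holds for all $\kappa\le\kappa_0$, $\zeta\in[0,1]$ and $T$.*

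1. *For every algorithm there is a distribution of types satisfying (A1)–(A3), with concave utility functions and optimal net wage $\lambda/4$, for which*
$$\mathcal R_T\ge C\min\{T,\ (T/\kappa)^{2/3}+\zeta T\}.$$
2. *If the algorithm always offers the net wage $\lambda/4$, there is such a distribution with $\zeta=0$ and $\mathcal R_T\ge CT$.*

**Sketch of proof.** We start from an economy in which the Baily formula holds at every benefit level, so that welfare is flat in $b$. Changing the marginal utility of the unemployed by $\pm\xi$ moves the optimal benefit to one end of $[0,1]$ or the other. We rescale the cost of work so that behavior at the optimal net wage is unchanged. Telling the two cases apart requires other net wages and costs about $(\kappa\xi)^{-2}$. Failing to tell them apart costs about $\xi T$. With heterogeneous utility, the change can be hidden at all policies.

### 3.2 Measuring utility from employment

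From here on $\ell=\log T$, and $C$ denotes constants that depend only on $L$. We assume $\kappa^2T\ge512$, since our upper bounds are trivial otherwise. Let $\varepsilon=2^{-m}\le1/8$ be the smallest power of two that is at least $(\kappa^2T)^{-1/3}$. For the pair in (A3), write
$$D(x)=u_1(c)-u_0(b),\qquad \omega=u_0(1),\qquad h_y(s)=u_y^{-1}\big(s\,u_y(1)\big),\qquad\delta=\varepsilon+m\zeta .$$
Thus $h_y(s)$ is the payment that delivers the *utility level* $s\in[0,1]$ in state $y$.

**Comparisons.** A *comparison* of $x$ and $x'$ at accuracy $\eta$ assigns each of $\lceil24\ell/(\kappa\eta)^2\rceil$ individuals to $x$ or $x'$ by a fair coin. It favors the policy under which more of them work. The individuals need not be consecutive. A completed comparison *errs* if $|D(x)-D(x')|\ge\eta+4\zeta$ and it favors the smaller incentive.

**Lemma 1 (Utility midpoints can be found locally).** *With probability at least $1-T^{-2}$, no comparison errs.*

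*Let $I,J\subset[0,1]$ be intervals of equal length, $y\in\{0,1\}$ and $\eta\in[1/T,1]$. There is a procedure that uses at most $C\ell^3/(\kappa\eta)^2$ individuals, offers only policies with payment $y$ in $I$ and the other payment in $J$, and returns a point $t\in I$. If no comparison errs, $u_y(t)$ is within $C(\eta+\zeta)$ of the average of $u_y$ at the endpoints of $I$.*

**Tables.** A *table* for payment $y$ is a partition of the utility levels $[0,1]$ into dyadic *cells*, with a payment $\hat h_y(s)$ stored at each endpoint. An interior endpoint belongs to the cell on its right. A fresh table has one cell, with $\hat h_y(0)=0$ and $\hat h_y(1)=1$.

To *split* the cell from $s$ to $s'$, apply Lemma 1 with $I=[\hat h_y(s),\hat h_y(s')]$ and $\eta=\varepsilon/m$, and store the result at $(s+s')/2$. We are free to choose the position of $J$. Cells of length $\varepsilon$ are never split. A split needs at most $N=\lceil C\ell^5/(\kappa\varepsilon)^2\rceil$ individuals.

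**Lemma 2 (Paying in units of utility).** *Suppose that no comparison errs.*

1. *Every table entry satisfies $|\hat h_y(s)-h_y(s)|\le C\delta$.*
2. *For $0\le j\le m$, a procedure $\mathrm{Pay}(y,s,j)$ returns a payment within $C(2^{-j}+\delta)$ of $h_y(s)$, using at most $C\ell^64^j/\kappa^2$ individuals.*
3. *An estimate $\hat\omega\in[1/L,L]$ with $|\hat\omega-\omega|\le C\delta$ can be found with at most $C\ell^7/(\kappa\varepsilon)^2$ individuals.*

Private welfare also involves the integral $\Phi_i$. We cannot afford accurate payments at all points of an integration grid. The next lemma uses many rough payments and few accurate ones. Let $\chi(z',z)=\mathbf 1(z'\le z)-\mathbf 1(z'\le0)$.

**Lemma 3 (Integration on an unknown scale).** *Let $Z\ni0$ be an interval and $K\ge1$. Suppose that a call at level $j\in\{0,\dots,m\}$ with label $z\in Z$ is meant to return a policy whose incentive $D$ is within $K(2^{-j}+\delta)$ of $z$.*

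*With $4^{m-j}$ calls at each level $j$, one can construct nodes consisting of policies $x^n$, labels $z_n$ and weights $w_n$, with $W:=\sum_n|w_n|=(2m+1)|Z|$. For any fixed $L$-Lipschitz distribution function $F$, with probability at least $1-T^{-2}$, either some call is inaccurate or*
$$\sup_{z\in Z}\Big|\sum_nw_n\,\chi(z_n,z)\,F(D(x^n))-\int_0^zF\Big|\le CK|Z|\ell^2\delta.\tag{2}$$

In this section we take $Z=[-\hat\omega,1]$. A call returns $(0,\mathrm{Pay}(1,z,j))$ if $z\ge0$, and $(\mathrm{Pay}(0,-z/\hat\omega,j),0)$ otherwise. By Lemma 2, we may take $K=C$, and all calls together use at most $C\ell^7/(\kappa\varepsilon)^2$ individuals.

### 3.3 An algorithm that attains the lower bound

The algorithm chooses among *plans* $a=(a_0,a_1)\in\mathcal A=\{0,\varepsilon,\dots,1\}^2$, which are pairs of utility levels. With each plan we associate the following objects.

- Its *ideal policy* is $x^*(a)=(h_0(a_0),h_1(a_1))$. This is unknown.
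- Its *label* $z(a)\in Z$ is $a_1-\hat\omega a_0$, rounded up to a multiple of $\varepsilon$.
- Its *current policy* $\hat x(a)=(\hat b(a),\hat c(a))$ consists of the table entries at the left ends of the cells containing $a_0$ and $a_1$.
- Its *width* $d(a)$ is the length of the longer of these two cells.
- Its *square* $Q(a)$ has as one side the payment interval stored for the longer cell. The other side is a subinterval of $[0,1]$ of the same length, placed so that $\hat x(a)\in Q(a)$.

Let $\nu$ be a distribution on plans that gives equal mass to each label that occurs. Set $B=8N$ and $\theta=1/(C_1mB)$. The constants $C_0$ and then $C_1$ are chosen large enough, depending only on $L$.

**Algorithm 1: Anchored Exp3 for Social Insurance**

1. Compute $\hat\omega$ and the nodes of Lemma 3. Start two fresh tables, and divide the remaining periods into blocks of length $B$.
2. In period $i$, let $q_i(a)\propto\exp\big(\theta\sum_{j<i}\hat U_j(a)\big)$ and $p_i=(1-\varepsilon)q_i+\varepsilon\nu$. The sum runs over periods after step 1. Let $P_i(z)$ be the $p_i$-mass of the plans with label $z$.
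3. At the start of each block, call the current distribution $p^\circ$ and draw an *anchor* $A\sim p^\circ$.
4. In each period, do one of the following.
   - *Integration, with probability $\varepsilon$.* Draw node $n$ with probability $|w_n|/W$ and offer $x^n$. Set
   $$\hat\Phi_i(z)=\varepsilon^{-1}W\operatorname{sign}(w_n)\,\chi(z_n,z)\,y_i.$$
   - *Revenue, with probability $1/2$.* Draw $a_i\sim p_i$ and offer $\hat x(a_i)$. Set
   $$\hat R_i(a)=\frac{2\cdot\mathbf 1(z(a)=z(a_i))}{P_i(z(a))}\Big[y_i\big(1-\hat c(a)+\hat b(a)\big)+C_0d(a_i)\Big].$$
   - *Measurement, with probability $1/2-\varepsilon$.* Accept the anchor with probability $\min\{1,p_i(A)/p^\circ(A)\}$. If it is accepted, set $a_i=A$ and use this individual toward splitting the longer cell of $A$, inside $Q(A)$. Offer $\hat x(A)$ instead if that split is finished or $d(A)=\varepsilon$. If the anchor is rejected, draw $a_i$ with probabilities proportional to $(p_i-p^\circ)_+$ and offer $\hat x(a_i)$.
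5. Take $\hat\Phi_i$ and $\hat R_i$ to be zero when they were not set, and let
$$\hat U_i(a)=\hat R_i(a)-\hat b(a)+\lambda\big[\hat\omega a_0+\hat\Phi_i(z(a))\big]+C_0d(a).$$
6. Change the tables only at the end of a block. Enter the split if it is finished, and discard it otherwise.

**Modifications relative to tempered Exp3.** Plans with the same label induce almost the same employment, so they share observations. The terms $C_0d$ make the estimates optimistic where the tables are coarse.

The anchor resolves a conflict between measurement and adversarial learning. A split needs about $\varepsilon^{-2}$ observations in one place, while Exp3 must keep following $p_i$. The acceptance rule gives $a_i$ exactly the law $p_i$, yet keeps it equal to $A$ long enough to finish the split.

**Theorem 2 (Adversarial upper bound on regret).** *For every sequence of types satisfying (A1)–(A3), Algorithm 1 has regret*
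$$\mathcal R_T\le C\Big[(T/\kappa)^{2/3}\log^7T+\zeta T\log^3T\Big],$$
*where $C$ depends only on $L$.*

**Corollary 1 (Minimax regret).** *For fixed $\lambda$ and $L\ge2/\lambda$, and all $\kappa\le\kappa_0$ and $\zeta\in[0,1]$, minimax regret is $\min\{T,(T/\kappa)^{2/3}+\zeta T\}$ up to logarithmic factors. This holds in both the stochastic and the adversarial case.*

## 4 Dynamic insurance programs

**Setup.** A program has $S$ states, arranged in $H\le S$ stages. Each individual starts in the same state. In state $\sigma$ she draws a cost $v\sim F_\sigma$, independently across stages and individuals, and chooses $y$. She consumes $b_\sigma$ or $c_\sigma$ and gets utility $u_0(b_\sigma)$ or $u_1(c_\sigma)-v$. The government receives $y$ minus the payment.

She then moves to a state $\sigma'$ in the next stage with known probability $\pi(\sigma'|\sigma,y)$, or leaves the program with the remaining probability. Both parties discount by a known factor $\beta\in(0,1]$.

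A policy $x\in[0,1]^{2S}$ lists all payments. Individual $i$ is told $x_i$ and maximizes expected discounted utility. The government sees her states and choices before the next individual arrives. When states are unemployment durations and working ends the program, this is a finite-horizon version of the Hopenhayn–Nicolini problem.

Let $V_\sigma(x)$ be expected utility from state $\sigma$ on, relative to the zero policy. Shift each $F_\sigma$ so that the zero policy has incentive zero. With $\pi_{\sigma y}V=\beta\sum_{\sigma'}\pi(\sigma'|\sigma,y)V_{\sigma'}$, the Bellman equation is
$$\begin{aligned}
\Gamma_\sigma&=\pi_{\sigma1}V-\pi_{\sigma0}V,\\
D_\sigma&=u_1(c_\sigma)-u_0(b_\sigma)+\Gamma_\sigma,\\
V_\sigma&=u_0(b_\sigma)+\pi_{\sigma0}V+\Phi_\sigma(D_\sigma).
\end{aligned}\tag{3}$$
Write $V(x)$ for the value at the initial state and $R(x)$ for expected discounted revenue. The functions $u_0,u_1,F_\sigma$ are unknown and common to all individuals.

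**Theorem 3 (Upper bound on regret for dynamic programs).** *Suppose that $(u_0,u_1)$ is regular, that each $F_\sigma$ satisfies (A2) on the range of $D_\sigma$, and that every state is reached with probability at least a known $\rho>0$ under every policy. There is an $M$, polynomial in $S$ and $1/\rho$ for fixed $L$, such that the following holds.*

1. *Some algorithm has regret at most $M(T/\kappa)^{2/3}\log^7T$ for the objective $R+\lambda V$.*
2. *Let $r\le\max R$ be a revenue requirement, and $V^*=\max\{V(x):R(x)\ge r\}$. Some algorithm satisfies*
$$E\sum_{i\le T}\Big[\big(V^*-V(x_i)\big)_++\big(r-R(x_i)\big)_+\Big]\le M(T/\kappa)^{2/3}\log^7T.$$

The algorithm first learns private welfare as a function of promised utility levels, by backward induction with Lemma 3. It then repeatedly picks a plan that is optimistic about revenue, and refines its measurements near that plan.

The proof of Theorem 1, with $S=1$, shows that the exponents in part 1 cannot be improved. Part 2 needs no welfare weight, and surpluses in one period do not offset deficits in another. We claim no matching lower bound for part 2. Both parts are statistical results: the planning step searches a grid whose size is exponential in $S$.

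## 5 Conclusion

**Implications for experiments.** In this model, employment records suffice to learn an optimal insurance program when utility functions are common. The experiment should vary what people receive in work as well as out of work. In the worst case, average welfare within $\varepsilon$ of the optimum takes about $\kappa^{-2}\varepsilon^{-3}$ participants. Unobserved differences in utility functions leave a loss of order $\zeta$ per person that no sample size removes. Reducing that loss requires further information, such as covariates.

**Open questions.** Our results do not cover hidden savings, persistent private types within a dynamic program, atoms in the cost distribution, or an adversary who reacts to past policies. We have not optimized the logarithmic factors.

## Appendix A: Proofs

Distances between policies are in the maximum norm. Every procedure stops if the horizon is reached.

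### A.1 Theorem 1 (Lower bound on regret)

In this subsection, constants depend only on $\lambda$.

**A family of economies.** Let $c^\circ=\lambda/4$. Everyone has the piecewise linear $u_1$ through $(0,0)$, $(c^\circ,1/2)$ and $(1,1)$. Its slope is $2/\lambda$ below $c^\circ$ and lies in $[1/2,2/3]$ above, so it is concave. Put $g(c)=u_1(c)-1/2$.

A type is given by a number $\alpha\in[\lambda/2,5\lambda/4]$ and an increasing function $G$ on $[-5/8,13/8]$. It has $u_0(b)=b/\alpha$ and $F(z)=1-G(\alpha(1/2-z))$ on the range of its incentive. It stays out of work with probability $G(b-\alpha g(c))$. Since $L\ge2/\lambda$, (A1) holds.

Let $\gamma=20\kappa/\lambda$, with $\kappa_0$ small enough that $\gamma\le1/4$. Define
$$\bar G(t)=\tfrac12(1-c^\circ+t)^\gamma,\qquad G_1(t)=\tfrac12+\tfrac{\gamma t}{10},\qquad G_2(t)=\tfrac12+\tfrac{\gamma t}{5},\qquad G_3=3\bar G-G_1-G_2.$$
Here $1-c^\circ+t\in[1/8,21/8]$, so $\bar G'\in[\gamma/6,4\gamma]$. Hence $G_j'\in[\gamma/10,12\gamma]$ and $G_j=1/2+O(\gamma)$. For small $\kappa_0$, all $G_j$ lie in $[1/4,3/4]$ and $F'=\alpha G_j'\in[\kappa,L]$. Extend each $F$ to an $L$-Lipschitz distribution function. Then (A2) holds.

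The population has three equally likely types $(\alpha_j,G_j)$, where
$$\alpha_j=\alpha^\circ+\xi n_j,\qquad\alpha^\circ=\frac{\lambda}{1+\gamma},\qquad|\xi|\le\xi_0\le\frac\lambda8 .$$
The vector $n$ is either $(1,1,1)$ or $(2,-1,0)$. Let $U$ be average welfare.

**The cost of a mistake.** Differentiating (1) for type $j$ gives
$$\partial_cU_j=(1-G_j)(\lambda u_1'-1)+\alpha_ju_1'G_j'\,(1-c+b)=\tfrac12(\lambda u_1'-1)+O(\gamma).$$
The factor $\lambda u_1'-1$ equals $1$ below $c^\circ$ and is at most $-1/3$ above. So for small $\kappa_0$ we have $U(b,c)\le U(b,c^\circ)-|c-c^\circ|/10$.

At $c=c^\circ$,
$$\partial_bU_j=-G_j'(b)(1-c^\circ+b)-G_j(b)+\lambda G_j(b)/\alpha_j.$$
The first two terms average to $-(1+\gamma)\bar G=-\lambda\bar G/\alpha^\circ$. Therefore
$$\partial_bU=\frac\lambda3\sum_jG_j(b)\Big(\frac1{\alpha_j}-\frac1{\alpha^\circ}\Big)=-\frac{\lambda\xi}{6(\alpha^\circ)^2}\Big(\sum_jn_j+O(\gamma+|\xi|)\Big).$$
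In both cases $\sum_jn_j\ge1$. Take $\kappa_0$ and $\xi_0$ small. The optimum is then $(b^*,c^\circ)$, with $b^*=0$ if $\xi>0$ and $b^*=1$ if $\xi<0$. For some $k_1>0$,
$$U(b^*,c^\circ)-U(b,c)\ge k_1\big(|c-c^\circ|+|\xi|\,|b-b^*|\big).\tag{4}$$

Fix $\xi>0$. Let $\mathcal R^\pm$ and $E^\pm$ denote regret and expectation under $\pm\xi$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the observed history. By (4),
$$\mathcal R^++\mathcal R^-\ge k_1\xi\sum_i\big(E^+b_i+1-E^-b_i\big)\ge k_1\xi T(1-\mathrm{TV}).\tag{5}$$

**Common utility.** Let $n=(1,1,1)$, so that (A3) holds with $\zeta=0$. The probability of not working is $\bar G(b-(\alpha^\circ\pm\xi)g(c))$. The two values lie in $[1/4,3/4]$ and differ by $O(\kappa\xi|c-c^\circ|)$. By the chain rule and (4), the Kullback–Leibler divergence between the two laws is at most
$$O(\kappa^2\xi^2)\,E^+\sum_i|c_i-c^\circ|^2\le k_2\kappa^2\xi^2\,\mathcal R^+ .$$
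Either $\mathcal R^+\ge1/(2k_2\kappa^2\xi^2)$, or Pinsker's inequality gives $\mathrm{TV}\le1/2$ and (5) applies. Thus
$$\max\{\mathcal R^+,\mathcal R^-\}\ge C\min\{(\kappa\xi)^{-2},\xi T\}.$$
The choice $\xi=\xi_0\min\{1,(\kappa^2T)^{-1/3}\}$ gives $C\min\{T,(T/\kappa)^{2/3}\}$.

If $c_i=c^\circ$ for all $i$, then $\mathrm{TV}=0$, and (5) with $\xi=\xi_0$ proves part 2.

**Heterogeneous utility.** Let $n=(2,-1,0)$ and $\xi=\min\{\xi_0,\lambda^2\zeta/8\}$. Then $|1/\alpha_j-1/\alpha^\circ|\le8\xi/\lambda^2\le\zeta$, so (A3) holds. With $t=b-\alpha^\circ g(c)$, the probability of not working is
$$\tfrac13\big[G_1(t\mp2\xi g(c))+G_2(t\pm\xi g(c))+G_3(t)\big]=\bar G(t).$$
It does not depend on the sign. So $\mathrm{TV}=0$, and (5) gives regret at least $C\zeta T$. The larger of the two lower bounds proves part 1. ∎

### A.2 Lemmas 1–3 (Measurement)

**Proof of Lemma 1.**

*Comparisons.* Suppose $D(x)-D(x')\ge\eta+4\zeta$. Then $D_i(x)-D_i(x')\ge\eta$ for every $i$. Score an individual $y_i$ if assigned to $x$ and $-y_i$ otherwise. By (A2), each score has conditional mean at least $\kappa\eta/2$. By the Azuma–Hoeffding inequality, the probability that $n$ scores are collected and have a nonpositive sum is at most $\exp(-n\kappa^2\eta^2/8)\le T^{-3}$. At most $T$ comparisons are started, which proves the first claim. Assume from now on that none errs.

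*Bisection.* Let $g$ be increasing and $C$-Lipschitz on an interval of length at most 2. Let $g^*$ be its value closest to zero. Suppose that a test reports the sign of $g$ correctly whenever $|g|>\tau$. Bisection with this test preserves the inequalities
$$g(\text{left end})\le g^*+\tau,\qquad g(\text{right end})\ge g^*-\tau.$$
After $C\ell$ steps, either end satisfies $|g-g^*|\le\tau+\eta$.

*Copying an increment.* Take $t\le t'$ in $I$ and $r\in J$. For $r'\in[r,\max J]$, let
$$g(r')=[u_{1-y}(r')-u_{1-y}(r)]-[u_y(t')-u_y(t)].$$
Up to a known sign, this is the difference in incentives between the policy pairing $t'$ with $r'$ and the policy pairing $t$ with $r$. Bisection with comparisons therefore finds $r'$ such that $u_{1-y}(r')$ is within $2\eta+4\zeta$ of
$$\min\{u_{1-y}(r)+u_y(t')-u_y(t),\ u_{1-y}(\max J)\}.$$
Increments can be copied from $J$ to $I$ in the same way.

*The midpoint.* Let $I=[t_0,t_1]$ and $f(t)=2u_y(t)-u_y(t_0)-u_y(t_1)$. To test the sign of $f(t)$, cut $[t,t_1]$ into $\lceil L^2\rceil$ equal pieces. Each piece has utility length at most $|I|/L$, which is at most the utility length of $J$. Copy each piece to the bottom of $J$ and then back to $I$, laying the copies end to end from $t_0$.

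Exact copies would never pass $t_1$, so truncation at $t_1$ does not increase the error. The final point $t'$ thus satisfies
$$\big|u_y(t')-[u_y(t_0)+u_y(t_1)-u_y(t)]\big|\le C(\eta+\zeta).$$
Hence $u_y(t)-u_y(t')$ is within $C(\eta+\zeta)$ of $f(t)$, and the sign of $t-t'$ is a valid test with $\tau=C(\eta+\zeta)$. Bisection on $f$ returns the required point. The procedure uses at most $C\ell^2$ comparisons, all inside the square. ∎

**Proof of Lemma 2.** Measured in utility, the error of a new table entry is at most the average error of its two neighbors plus $C(\varepsilon/m+\zeta)$. There are at most $m$ generations of entries, and $u_y^{-1}$ is $L$-Lipschitz. This proves part 1.

For part 2, take a fresh table and split the cell containing $s$ a total of $j$ times, with accuracy $\eta=2^{-j}/m$. Return the entry at the left end of the last cell. Its error is bounded as in part 1, and $h_y$ is $L^2$-Lipschitz. The cost is at most $Cm^3\ell^34^j/\kappa^2$.

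For part 3, note that $\omega/L\in[0,1]$, and let $b^\circ=\mathrm{Pay}(0,1/L,m)$. The policy $(b^\circ,\mathrm{Pay}(1,s,m))$ has incentive within $C\delta$ of $s-\omega/L$. Comparing it with $(0,0)$ at accuracy $\varepsilon$ tests the sign of $s-\omega/L$. Bisect over $s\in[0,1]$, multiply the result by $L$, and project onto $[1/L,L]$. ∎

**Proof of Lemma 3.** Let $S_0$ consist of the midpoints of $4^m$ equal subintervals of $Z$. Given $S_j$, call level $j$ for each $z'\in S_j$, obtaining a policy $x_j(z')$. *After* these calls, and if $j<m$, divide $S_j$ into consecutive groups of four. Form $S_{j+1}$ by picking one label from each group, uniformly and independently.

For a threshold $z$, write
$$\langle f\rangle_j=|Z|\,4^{j-m}\sum_{z'\in S_j,\ z'\le z}f(z'),\qquad f_j(z')=F(D(x_j(z'))),\qquad r_j=f_j-F .$$
The nodes are the terms on the left side of the identity
$$\langle f_0\rangle_0+\sum_{j=1}^m\langle f_j-f_{j-1}\rangle_j=\langle F\rangle_0+\langle r_m\rangle_m+\sum_{j<m}\big(\langle r_j\rangle_j-\langle r_j\rangle_{j+1}\big).\tag{6}$$
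Their absolute weights add up to $(2m+1)|Z|$.

Since $F$ is monotone, the Riemann sum $\langle F\rangle_0$ is within $2|Z|4^{-m}$ of $\int_{\min Z}^zF$. Accurate calls give $|r_j|\le LK(2^{-j}+\delta)$, so $|\langle r_m\rangle_m|\le CK|Z|\delta$.

Now condition on everything up to the end of the level-$j$ calls, and suppose that these were accurate. The $j$th difference in (6) is a sum of $4^{m-j-1}$ independent centered variables, one for each group. Each is bounded by $CK|Z|4^{j-m}(2^{-j}+\delta)$. By Hoeffding's inequality, the absolute value of the sum exceeds
$$CK|Z|\,2^{j-m}(2^{-j}+\delta)\sqrt\ell\le 2CK|Z|\delta\sqrt\ell$$
with probability at most $T^{-5}$. Take a union bound over the $m$ levels and the $4^m+1\le T$ distinct thresholds. Subtracting the identity at threshold $0$ from the identity at $z$ gives (2). ∎

Because the sets $S_j$ are nested, this argument allows the calls to be biased, and their distribution may change over time.

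### A.3 Theorem 2 (Adversarial upper bound on regret)

Welfare is bounded by $C$, so step 1 of the algorithm costs at most $C\ell^7/(\kappa\varepsilon)^2$. Sums below run over the later periods. Write $E_i$ for expectation given the past, $\langle p,f\rangle=\sum_ap(a)f(a)$, and $U_i^*(a)=U_i(x^*(a))$.

Call a block *good* if no earlier comparison erred and (2) holds for each of $F_1,\dots,F_T$. This is determined before the block starts, and fails with probability at most $2/T$.

**1. Discretization.** The functions $U_i$ and $h_y$ are $C$-Lipschitz. So for any benchmark $x$ there is a nonrandom plan $a^\circ$ with $U_i^*(a^\circ)\ge U_i(x)-C\varepsilon$ for all $i$. In a good block, Lemma 2 gives
$$|z(a)-D(x^*(a))|\le C\delta,\qquad\|x'-x^*(a)\|\le C(d(a)+\delta)\ \text{ for all }x'\in Q(a).\tag{7}$$

**2. Moments.** There are at most $C/\varepsilon$ labels, each has $P_i(z)\ge\varepsilon^2/C$, and $W\le Cm$. Also $E_i\hat R_i(a)^2\le C/P_i(z(a))$, $E_i\hat\Phi_i(z)^2\le W^2/\varepsilon$ and $q_i\le2p_i$. In every block, therefore,
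$$|\hat U_i(a)|\le C/\varepsilon^2,\qquad E_i|\hat U_i(a)|\le Cm,\qquad E_i\langle q_i,\hat U_i^2\rangle\le Cm^2/\varepsilon.\tag{8}$$
Since $B\ge\varepsilon^{-2}$, a large $C_1$ ensures $\theta|\hat U_i|\le1/2$. Then $\log\langle q_i,e^{\theta\hat U_i}\rangle\le\theta\langle q_i,\hat U_i\rangle+\theta^2\langle q_i,\hat U_i^2\rangle$. The left sides add up to at least $\theta\sum_i\hat U_i(a^\circ)-\log|\mathcal A|$. Hence
$$E\sum_i\big[\hat U_i(a^\circ)-\langle q_i,\hat U_i\rangle\big]\le\frac{\log|\mathcal A|}\theta+\frac{C\theta m^2T}\varepsilon\le C(m^2B+m\varepsilon T).\tag{9}$$

**3. Optimism.** Consider a good block. The mean $E_i\hat R_i(a)$ is the $p_i$-weighted average, over plans $a'$ with $z(a')=z(a)$, of
$$F_i(D_i(\hat x(a')))\big(1-\hat c(a)+\hat b(a)\big)+C_0d(a').$$
By (7) and (A3), $F_i(D_i(\hat x(a')))$ is within $C(d(a')+\delta)$ of $F_i(D_i(x^*(a)))$. The payments $\hat x(a)$ are within $C(d(a)+\delta)$ of $x^*(a)$, and $\hat\omega a_0$ is within $C\delta$ of $u_{i0}(h_0(a_0))$.

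Next, $E_i\hat\Phi_i(z)=\sum_nw_n\chi(z_n,z)F_i(D_i(x^n))$. Replacing $D_i$ by $D$ changes this by at most $CW\zeta\le C\delta$. By (2), it is within $C\ell^2\delta$ of $\Phi_i(z)$.

Choose $C_0$ larger than the constants multiplying $d(a)$ and $d(a')$ in these errors. Let $\bar d_i(a)$ be the $p_i$-average of $d$ over plans with label $z(a)$. Comparing with (1),
$$-C\ell^2\delta\le E_i\hat U_i(a)-U_i^*(a)\le C\big(\ell^2\delta+d(a)+\bar d_i(a)\big).$$
We have $\langle p_i,\bar d_i\rangle=\langle p_i,d\rangle$, $q_i\le2p_i$ and $\|p_i-q_i\|_1\le2\varepsilon$. By (8), bad blocks contribute at most $Cm$ in total. So (9) gives
$$E\sum_i\big[U_i^*(a^\circ)-\langle p_i,U_i^*\rangle\big]\le C\Big(m^2B+\ell^2\delta T+E\sum_i\langle p_i,d\rangle\Big).\tag{10}$$

**4. The cost of measurement.** Fix a block, and let $\mathcal G$ be the history before its anchor is drawn. The tables are constant within the block, and $\hat U_i$ uses neither the anchor nor the outcomes of measurement periods. Given $\mathcal G$, the distributions $p_i$ in this block are therefore independent of $A$.

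Given $\mathcal G$ and $p_i$, the plan $a_i$ in a measurement period has law
$$\min\{p_i,p^\circ\}+(p_i-p^\circ)_+=p_i.$$
It has the same law in a revenue period. In both cases $x_i\in Q(a_i)$. Integration periods have probability $\varepsilon$. In a good block, (7) then yields
$$E[U_i(x_i)\mid\mathcal G]\ge E\big[\langle p_i,U_i^*\rangle-C\langle p_i,d\rangle\mid\mathcal G\big]-C\delta.\tag{11}$$

**5. Stability within a block.** Let $\psi_i(a)=\log(q_{i+1}(a)/q_i(a))$. Then $|\psi_i(a)|\le1$ and
$$|\psi_i(a)|\le\theta|\hat U_i(a)|+2\theta\langle q_i,|\hat U_i|\rangle.$$
By (8), a large $C_1$ gives $E_i|\psi_i(a)|\le1/(3B)$. Let $q^\circ$ be the value of $q_i$ at the start of the block. Use $e^\psi\le1+2|\psi|$ for $|\psi|\le1$, and $\min\{1,e^\psi\}\ge1-|\psi|$ for all $\psi$. Throughout the block,
$$E[q_i(a)\mid\mathcal G]\le e^{2/3}q^\circ(a)\le2q^\circ(a),\qquad E\big[\min\{1,q_i(a)/q^\circ(a)\}\mid\mathcal G\big]\ge2/3.\tag{12}$$
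Mixing with the fixed distribution $\nu$ preserves both inequalities. They therefore hold for $p_i$ and $p^\circ$ as well.

**6. Total width.** Given $\mathcal G$ and $A$, each period accepts the anchor with probability at least $\frac38\cdot\frac23=\frac14$, by (12). In a complete block, the number of accepting periods is at most $B$ and has mean at least $B/4$. It is thus at least $B/8=N$ with probability at least $1/8$.

In that event a cell of length $d(A)$ is split, unless $d(A)=\varepsilon$. Given $\mathcal G$, the expected length split in the block is therefore at least $(\langle p^\circ,d\rangle-\varepsilon)/8$.

All cells ever split have total length at most $2m$, because each table has $m$ generations and each generation has total length at most one. Combining this with the first bound in (12), and allowing for one incomplete block,
$$E\sum_i\langle p_i,d\rangle\le32mB+2\varepsilon T+B.\tag{13}$$

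**7. Collecting terms.** Step 1 and inequalities (10), (11) and (13) give
$$\mathcal R_T\le C\big(\ell^7(\kappa\varepsilon)^{-2}+\ell^2\varepsilon T+\ell^3\zeta T\big).$$
Our choice of $\varepsilon$ has $(\kappa\varepsilon)^{-2}\le(T/\kappa)^{2/3}$ and $\varepsilon T\le2(T/\kappa)^{2/3}$. ∎

### A.4 Theorem 3 (Dynamic programs)

Here $\zeta=0$ and $\delta=\varepsilon$. The letter $M$ denotes known quantities that are polynomial in $S$ and $1/\rho$, and may change from line to line.

**1. Preliminaries.** The map $(t_0,t_1)\mapsto t_0+\Phi_\sigma(t_1-t_0)$ has partial derivatives $1-F_\sigma$ and $F_\sigma$, so it is 1-Lipschitz in the maximum norm. By (3), $V_\sigma$ is $HL$-Lipschitz in $x$ and $\Gamma_\sigma$ is $2HL$-Lipschitz. Revenue is a known $M$-Lipschitz function of the payments and the $S$ work probabilities. Hence $R$ is $M$-Lipschitz.

Costs are independent across stages, so those who reach $\sigma$ work with probability $F_\sigma(D_\sigma(x))$. By the Chernoff and Hoeffding bounds, $C\ell/(\rho\tau^2)$ individuals estimate this probability to within $\tau$, except with probability $T^{-3}$. We now perform comparisons at $\sigma$ by two such estimates, with $\tau=\kappa\eta/3$.

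Since $\Gamma_\sigma$ does not depend on $(b_\sigma,c_\sigma)$, Lemmas 1 and 2 apply at any state, with the other states' payments held fixed. Their costs are multiplied by $C/\rho$. All estimates below are accurate except with total probability $M/T^2$. Failure adds at most $M$ to the bounds, so we assume accuracy.

**2. Private welfare as a function of the plan.** A plan is now $a\in\{0,\varepsilon,\dots,1\}^{2S}$, with $x^*(a)$ and $\hat x(a)$ defined coordinate by coordinate. We construct estimates $\hat\Phi_\sigma$ from the last stage backward. Define $\hat\Gamma_\sigma(a)$, $\hat D_\sigma(a)$ and $\hat V_\sigma(a)$ by (3), with $\hat\omega a_{\sigma0}$, $a_{\sigma1}$ and $\hat\Phi_\sigma$ in place of $u_0(b_\sigma)$, $u_1(c_\sigma)$ and $\Phi_\sigma$. Let $e_h$ be the largest value of $|\hat V_\sigma(a)-V_\sigma(x^*(a))|$ in stage $h$, with $e_{H+1}=0$. Fix $\sigma$ in stage $h$.

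*Covering the range of incentives.* Let $a^-$ and $a^+$ minimize and maximize $\hat\Gamma_\sigma$. Implement them with $\mathrm{Pay}$ at level $m$, obtaining policies $x^\pm$. Then
$$|\Gamma_\sigma(x^\pm)-\hat\Gamma_\sigma(a^\pm)|\le2e_{h+1}+M\varepsilon.\tag{14}$$
Cut each segment from $0$ to $x^\pm$ into $\lceil2HL\rceil$ equal parts. For adjacent cut points $x',x''$, the difference $\Delta=\Gamma_\sigma(x'')-\Gamma_\sigma(x')$ lies in $[-1,1]$.

For $t\in[-1,1]$, replace the payments at $\sigma$ by $(0,\mathrm{Pay}(1,t_+,m))$ in $x'$ and by $(0,\mathrm{Pay}(1,(-t)_+,m))$ in $x''$. The incentives at $\sigma$ then differ by $t-\Delta$, up to $C\varepsilon$. Bisection gives an estimate of $\Delta$ in $[-1,1]$ with error $C\varepsilon$. Summing from $\Gamma_\sigma(0)=0$, we estimate $\Gamma_\sigma$ at all cut points, including $0$ and $x^\pm$, with error $M\varepsilon$.

Add $[-\hat\omega,1]$ to each of these estimates, and let $Z$ be the union. Adjacent estimates differ by at most one, so $Z$ is an interval. It contains $0$ and has length at most $M$. Any label in $Z$ can be implemented at level $j$ with error $M(2^{-j}+\varepsilon)$, by taking a suitable cut point and setting the payments at $\sigma$ as in Section 3.2.

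*Integration.* Apply Lemma 3 to $D_\sigma$. At a node with absolute weight $|Z|4^{j-m}$, replace the work probability by the frequency of work among the first $4^j$ individuals who reach $\sigma$. It suffices to assign $C\ell4^j/\rho$ individuals to the node.

There are $(2m+1)4^m$ independent observations in all, each with weight $|Z|4^{-m}$. By Hoeffding's inequality and a union bound over thresholds, they add an error of at most $M\ell\varepsilon$. The resulting $\hat\Phi_\sigma$ is within $M\ell^2\varepsilon$ of $\Phi_\sigma$ on $Z$.

*Error propagation.* Implement each endpoint of $Z$ at level $m$, and estimate $F_\sigma$ there to within $M\varepsilon$. Extend $\hat\Phi_\sigma$ linearly beyond $Z$ with these slopes. At distance $t$ from $Z$, its error is at most $M\ell^2\varepsilon+M\varepsilon t+Lt^2$.

By (14), every $\hat D_\sigma(a)$ is within $2e_{h+1}+M\varepsilon$ of $Z$. The 1-Lipschitz property from step 1 now gives
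$$e_h\le e_{h+1}+M_1\big(\ell^2\varepsilon+e_{h+1}^2\big),$$
with a polynomial $M_1$ that does not depend on $h$. If $(2HM_1)^2\ell^2\varepsilon>1$, then $T\le M\ell^2\varepsilon T$ and the theorem is trivial. Otherwise induction gives $e_h\le2(H+1-h)M_1\ell^2\varepsilon$.

Thus all $\hat V_\sigma$ and $\hat D_\sigma$ are accurate to within $\delta'=M\ell^2\varepsilon$, uniformly over plans. This step uses at most $M\ell^7/(\kappa\varepsilon)^2$ individuals.

**3. Optimistic revenue.** Start two fresh tables, shared by all states. For each state keep a list of records $(z,f)$ with $|f-F_\sigma(z)|\le M\delta'$, initially empty.

Let $g_\sigma(a)$ be the distance from $\hat D_\sigma(a)$ to the nearest recorded $z$, capped at one, and equal to one if the list is empty. Let $d(a)$ be the largest of the numbers $g_\sigma(a)$ and the lengths of the $2S$ cells containing the coordinates of $a$.

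Compute revenue from the payments $\hat x(a)$, using the nearest records as work probabilities, or zero where there is no record. The result is within $M(d(a)+\delta')$ of $R(x^*(a))$. Adding a large enough multiple of $d(a)+\delta'$ gives a number $R^+(a)$ with
$$R(x)\le R^+(a)\le R(x^*(a))+M(d(a)+\delta')\tag{15}$$
for every policy $x$ whose utility levels round to $a$.

**4. Episodes.** In each episode, choose $a$ to maximize $R^+(a)+\lambda\hat V(a)$ for part 1. For part 2, maximize $\hat V(a)$ subject to $R^+(a)\ge r$. Then do the following.

- For each coordinate of $a$, split its cell until the cell has length $\varepsilon$. Use that coordinate's state, with $J$ containing the state's other current payment. Hold the remaining payments at $\hat x(a)$.
- Offer the updated $\hat x(a)$, and estimate all work probabilities to within $\varepsilon$. Record each estimate with the label $\hat D_\sigma(a)$.

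The updated $\hat x(a)$ is within $C\varepsilon$ of $x^*(a)$, so the new records have the required accuracy. Keep offering it until the episode has length $B'=\lceil M\ell^6/(\kappa\varepsilon)^2\rceil$.

Let $d_k$ be the value of $d(a)$ at the start of episode $k$. Every policy offered in the episode is within $C(d_k+\varepsilon)$ of $x^*(a)$. Let $x^\circ$ be the optimal policy, and $a^\circ$ the plan to which it rounds.

For part 1, (15) and the choice of $a$ give
$$(R+\lambda V)(x^\circ)\le R^+(a)+\lambda\hat V(a)+M\delta'\le(R+\lambda V)(x_i)+M(d_k+\delta').$$
For part 2, (15) shows that $a^\circ$ is feasible. Hence $\hat V(a)\ge V^*-M\delta'$ and $R^+(a)\ge r$. Both $V^*-V(x_i)$ and $r-R(x_i)$ are therefore at most $M(d_k+\delta')$.

**5. Summing over episodes.** A completed episode splits its longest cell if that cell is longer than $\varepsilon$. These lengths add up to at most $2m$.

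For a given state and $t<1$, the labels of episodes with $g_\sigma>t$ are more than $t$ apart and lie in an interval of length $M$. There are at most $M/t$ such episodes. Integrating over $t\in[\varepsilon,1]$ bounds the sum of $(g_\sigma-\varepsilon)_+$ over episodes by $Mm$.

It follows that $\sum_k(d_k-\varepsilon)_+\le Mm$, allowing for one incomplete episode. In both parts, the total loss is at most
$$M\big(\ell^7(\kappa\varepsilon)^{-2}+mB'+\ell^2\varepsilon T\big)\le M(T/\kappa)^{2/3}\log^7T.\qquad∎$$
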